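# Streaming PCA Without Independence: The Memory Needed to Match Matrix Freedman

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Jin, Kakade, Netrapalli and Sidford showed that Oja's algorithm, in $O(d)$ space, estimates the top eigenvector of the mean of independent $d\times d$ random matrices about as well as the batch method. The batch method does not need independence. By the matrix Freedman inequality, it is enough that each sample has the right mean given the past. We ask whether small space still suffices when that past includes the algorithm's own memory.

It does not, and we determine the cost. With eigengap $\Delta$ and noise of norm at most $\mathcal M$, every algorithm with $S$ bits of memory needs $\Omega\big(\frac{\mathcal M}{\Delta}\cdot\frac d{\sqrt S}\big)$ samples, under mild conditions on the parameters. This holds even if it reads each sample in full, computes without limit and tosses fresh private coins. A version of Oja's algorithm with random quaternion step sizes attains this term, up to the word length, at every memory size from linear to quadratic. A polynomial loss persists for rank-one samples from a spiked covariance, where $\Omega(d\,(d^2/S)^{1/6})$ samples are needed.

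## 1 Introduction

A streaming algorithm for principal component analysis (PCA) often influences its own input. The current estimate may decide how the next sample is collected, reweighted or randomly rounded. Such feedback can keep the samples unbiased while destroying their independence. We study the setting of Jain et al. [12] with this one change.

**Definition 1 (Adaptive Streaming PCA).** Let $\Sigma\succeq0$ have eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and top eigenvector $v_1$, and put $\Delta=\lambda_1-\lambda_2$. At time $t$, an *adaptive stream* chooses the distribution of $A_t\in\mathbb R^{d\times d}$ as a function of the history, including the algorithm's states and coins so far. Conditionally on that history:

1. $\mathbb E A_t=\Sigma$;
2. $\|A_t-\Sigma\|\le\mathcal M$ almost surely;
3. $\mathbb E(A_t-\Sigma)(A_t-\Sigma)^\top$ and $\mathbb E(A_t-\Sigma)^\top(A_t-\Sigma)$ have norm at most $\mathcal V$.

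The algorithm then reads $A_t$ and may toss fresh coins. After $n$ samples it outputs a unit vector $w$, with error $\sin^2(w,v_1)=1-(w^\top v_1)^2$. An *$S$-bit algorithm*, where $S\ge1$, is in one of $2^S$ states between samples. Its next state is an arbitrary randomized function of $t$, the current state and the whole matrix $A_t$.

The batch method is unaffected by adaptivity. Fact 2.1 below and the Davis–Kahan theorem give the following standard bound.

**Theorem 1.1 (Batch method).** On an adaptive stream, with probability $3/4$, the top eigenvector $w$ of $\sum_t(A_t+A_t^\top)$ satisfies
$$\sin^2(w,v_1)\le C\left(\frac{\mathcal V\log d}{\Delta^2n}+\Big(\frac{\mathcal M\log d}{\Delta n}\Big)^2\right).$$

The analysis of Oja's algorithm in [12] views it as one step of the power method on the product $\prod_t(I+\eta_tA_t)$. This requires the product to be independent of the starting vector. The authors chose that route because a step-by-step analysis must confront an iterate that becomes orthogonal to $v_1$. It is natural to ask whether the obstacle lies in the analysis or in the problem:

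> *How much memory does it take to match matrix Freedman, as Oja's algorithm matches matrix Bernstein?*

Our main result shows that it takes nearly $d^2$ bits.

**Theorem 1.2 (Lower bound).** Let $d\ge60$, $\lambda_2\ge\Delta$ and $32\Delta^2\le\mathcal V\le\mathcal M^2$. For every $S$-bit algorithm that uses
$$n\le c\,\min\left\{\frac{\mathcal M}{\Delta}\cdot\frac{d}{\sqrt S},\ \frac{\mathcal V}{\Delta^2}\cdot\frac{d^2}{S}\right\}$$
samples, there is an adaptive stream of symmetric matrices on which $\mathbb E\sin^2(w,v_1)\ge0.9$.

The matching algorithm is built from Oja's update over the quaternions $\mathbb H$. A vector in $\mathbb H^d$ consists of four real vectors, so a step costs four matrix–vector products.

**Algorithm 1 (Oja's algorithm with quaternion steps).** Start from a unit vector $w_0$. For $t=1,2,\dots$:

1. Receive $A_t$, and draw $q_t=1\pm\mathbf i\pm\mathbf j\pm\mathbf k$ with fresh independent uniform signs.
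2. Set $w_t\leftarrow w_{t-1}+\eta_tA_tw_{t-1}q_t$, and normalize.

**Theorem 1.3 (Upper bound).** For each $1\le k\le d$ there is an algorithm, given $\Delta,\lambda_1,\mathcal M,\mathcal V$, that stores $O(dk)$ numbers and uses at most $4k$ matrix–vector products per sample, with the following guarantee. If
$$n\ge C\left(\frac{\mathcal M}{\Delta}\sqrt{\frac dk}+\Big(\frac{\mathcal V}{\Delta^2}+\frac{\mathcal M+\lambda_1}{\Delta}\Big)\log d\right),\tag{1}$$
then on every adaptive stream, with probability $3/4$,
$$\sin^2(w,v_1)\le C\left(\frac{\mathcal V}{\Delta^2n}+\Big(\frac{\mathcal M+\lambda_1}{\Delta n}\Big)^2\right).\tag{2}$$
When $\Delta^2\le\mathcal V\le\mathcal M^2$, it can be run with $O(dk\log(nd))$ bits.

Suppose that also $\mathcal M\Delta\le\mathcal V$ and $Cd\log(nd)\le S\le d^2$. Then the minimum in Theorem 1.2 is its first entry, and the first term of (1) matches it within a factor $O(\sqrt{\log(nd)})$. The other terms of (1) are no larger than those that [12] needs for independent samples. The effect of adaptivity is therefore to multiply the range term $\mathcal M/\Delta$ by $d/\sqrt S$. The variance term and the asymptotic error are unchanged.

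The loss does not depend on the samples having high rank.

**Theorem 1.4 (Covariance streams).** Let $S\le cd^2$ and $n\le c\,d\,(d^2/S)^{1/6}$. For every $S$-bit algorithm there are a unit vector $v_1$ and an adaptive stream $A_t=x_tx_t^\top$, with $\|x_t\|^2\le4d$ and $\Sigma=I+v_1v_1^\top/100$, on which $\mathbb E\sin^2(w,v_1)\ge0.9$.

With $\tilde O(d)$ bits, this problem takes $\tilde O(d)$ independent samples but $\tilde\Omega(d^{7/6})$ adaptive ones. Theorem 1.3 gives $O(d^{3/2})$. We do not determine the exponent in the rank-one case.

### 1.1 Comparison with Existing Results

The table shows the cost of constant accuracy when $\mathcal M$, $\sqrt{\mathcal V}$ and $\lambda_1$ are large constant multiples of $\Delta$.

| Method | Memory | Samples | Adaptive streams? |
|---|---|---|---|
| Batch (Theorem 1.1) | $d^2$ numbers | $O(\log d)$ | Yes |
| Oja's algorithm [12, 11, 8] | $O(d)$ numbers | $\operatorname{polylog}d$ | No |
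| Noisy block power method [10] | $O(dk)$ numbers | $\tilde O(d/k)$ | Yes |
| **Theorem 1.3** | $O(dk)$ numbers | $O(\sqrt{d/k}+\log d)$ | Yes |
| **Any algorithm (Theorem 1.2)** | $S$ bits | $\Omega(d/\sqrt S)$ | Yes |

The third row is our translation of Hardt and Price [10], the best earlier small-space guarantee we know for adaptive noise from a random start. Their method tolerates noise of order $\Delta\sqrt{k/d}$ along $v_1$, and averaging $\tilde O(d/k)$ samples reaches that level.

### 1.2 Additional Related Work

**Stochastic data.** The guarantee of [12] has been extended to several components [11], to gap-free problems [8] and to Markovian data [13]. In these works the data do not react to the algorithm. Düngler and Sanyal [7] analyze Oja's algorithm under a conditional-mean hypothesis like ours. Their adaptive algorithm begins with a non-adaptive warm-up.

**Adversarial data.** Price and Xun [17] treat streams in a worst-case order fixed in advance. Buzaglo et al. [6] obtain regret bounds against an oblivious adversary by drawing one hidden step size. Our streams see the algorithm's state, as in the white-box model [1], but must be unbiased. Managoli and Prabhakaran [14] study finite-memory hypothesis testing with adversarially chosen sample distributions.

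**Techniques.** We borrow four ideas:

- hiding a mean in a rare large jump [3];
- conditioning on a random number of coordinates to remove correlations [15, 18];
- replacing a process by a Markov process with the same one-time marginals [9];
- using at least three vectors to keep an inverse moment finite [2].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants, and $\sigma$ is the uniform law on the unit sphere of $\mathbb R^d$. Inside a relative entropy $\mathrm{KL}$, a random variable stands for its law. We give $\mathbb H^d\cong\mathbb R^{4d}$ its real inner product. Real matrices act on it from the left and commute with right multiplication by quaternions.

### 1.4 Paper Organization

Section 2 collects the tools. Section 3 explains the approach and states three technical results. Section 4 derives the main theorems from them, and Section 5 proves them. Section 6 lists open questions.

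## 2 Preliminaries

**Fact 2.1 (Matrix Freedman [19]).** Let $X_t$ be $r\times r$ martingale differences with $\|X_t\|\le\mathcal M$. Suppose the conditional expectations of $X_tX_t^\top$ and $X_t^\top X_t$ have norm at most $\mathcal V$. Then
$$\Pr\Big[\Big\|\sum_{t\le n}X_t\Big\|\ge a\Big]\le2r\exp\Big(-\frac{a^2/2}{n\mathcal V+\mathcal Ma/3}\Big).$$

The next two facts are needed only for Theorem 1.4.

**Fact 2.2 (Bakry–Émery, Otto–Villani [4, 16]).** Let $d\ge8$ and $0\preceq B\preceq\frac d8I$, and let $\pi(dy)\propto e^{y^\top By}\sigma(dy)$. Then $\mathbb E_\pi yy^\top\preceq\frac2dI$. Moreover, every law $\mu$ can be coupled to $\pi$ with mean squared distance at most $\frac4d\mathrm{KL}(\mu\|\pi)$.

These are the Poincaré and Talagrand inequalities for $\pi$, which is symmetric and has curvature at least $d-2-d/4\ge d/2$.

**Fact 2.3 (Brascamp–Lieb on $SO(d)$, entropy form [5]).** Let $O$ be a random element of $SO(d)$. If unit vectors $y_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iy_iy_i^\top\preceq I$, then $\sum_ic_i\mathrm{KL}(Oy_i\|\sigma)\le2\,\mathrm{KL}(O\|\mathrm{Haar})$.

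By convexity and the law of large numbers, a random unit vector $y$ independent of $O$ therefore satisfies
$$\mathrm{KL}(Oy\|\sigma)\le2\,\|\mathbb Eyy^\top\|\;\mathrm{KL}(O\|\mathrm{Haar}).\tag{3}$$

**Lemma 2.4.** Let $O$ be a Haar orthogonal $r\times r$ matrix, and let $s$ be any random variable with at most $2^S$ values. Then $\mathbb E\|\mathbb E[O\mid s]\|_F^2\le5S/r$.

*Proof.* A standard Gaussian matrix factors as $G=O|G|$ with $O$ Haar and independent of $|G|$, and $\mathbb E|G|=c_rI$. We have $\mathbb E\operatorname{Tr}|G|^2=r^2$ and $\mathbb E\operatorname{Tr}|G|^4=r^2(2r+1)$, so Hölder's inequality gives $c_r^2\ge r/3$. By Jensen's inequality,
$$\mathbb Ee^{\langle Y,O\rangle}\le\mathbb Ee^{\langle Y,G\rangle/c_r}\le e^{3\|Y\|_F^2/(2r)}.$$
Suppose a value of $s$ has probability $p$ and conditional mean $N$. Then $e^{\langle Y,N\rangle}\le p^{-1}\mathbb Ee^{\langle Y,O\rangle}$. Taking $Y=rN/3$ gives $\|N\|_F^2\le\frac6r\ln\frac1p$. Average over $s$, whose entropy is at most $S\ln2$. ∎

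## 3 Approach

**Making many samples worth one.** An algorithm with fresh coins can test each sample in directions that the stream cannot predict. So we do not try to make each sample uninformative. Instead, we arrange that the state is always distributed as if the algorithm had been rereading a single random matrix, one that does not reveal $v_1$.

Let $m=\lfloor d/2\rfloor$. For an $m\times m$ matrix $Y$ put $H(Y)=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, padded with zeros if $d$ is odd. Let $\theta=(u,v)$ be a pair of independent uniform unit vectors in $\mathbb R^m$, and set
$$\Sigma_\theta=\lambda_2I+\Delta H(uv^\top).$$
This matrix is positive semidefinite when $\lambda_2\ge\Delta$. It has gap $\Delta$ and top eigenvector $v_1=(u,v)/\sqrt2$.

**Theorem 3.1 (One-sample simulation).** Let $d\ge4$. For every $S$-bit algorithm and every $n$, there are laws $Q_t(\cdot\mid\theta,s)$ on symmetric matrices with the following properties. Suppose $A_t$ is drawn from $Q_t(\cdot\mid\theta,s_{t-1})$, where $s_{t-1}$ is the current state. Then:

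1. $\|A_t-\Sigma_\theta\|\le4\Delta$ always;
2. the bias $R_t=\mathbb E[A_t\mid\theta,s_{t-1}]-\Sigma_\theta$ satisfies $\mathbb E\|R_t\|^2\le(42\Delta)^2S/d^2$ for every $t$;
3. the output satisfies $\mathbb E(w^\top v_1)^2\le3/d$.

Here $n$ is unrestricted. A root-mean-square bias of order $\Delta\sqrt S/d$ thus defeats every $S$-bit algorithm, however long it runs. At $S\approx dk$ this is the scale $\Delta\sqrt{k/d}$ that appears in [10]. To prove Theorem 1.2, we cancel the bias with rare jumps.

**Following a decoy.** A rank-one jump can only add a positive semidefinite correction, at a cost proportional to its trace. For covariance streams we therefore place the spike at a decoy near $v_1$. After each batch of samples we move the decoy so that it is again independent of the state.

**Lemma 3.2 (Moving the decoy).** Let $d\ge8$ and $0\le\vartheta\le1/100$. Let $z\sim\sigma$ be independent of the state $s$ of an $S$-bit algorithm. Let $g$ be any random vector with $\|g\|^2\le\kappa\le1/2$. Given $(s,z,g)$, feed the algorithm $d$ independent vectors from $N(0,\,I+\vartheta zz^\top-gg^\top)$, and let $s'$ be its new state. Then one can draw $z'\sim\sigma$, independent of $s'$, with
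$$\mathbb E\|z'-z\|\le C(\kappa+\sqrt S/d).$$

**A step-by-step potential.** For $w\in\mathbb H^d$ define
$$\Phi(w)=\frac{\|w\|}{|v_1^\top w|},\qquad\rho(w)=\lambda_1-\frac{\langle w,\Sigma w\rangle}{\|w\|^2},$$
and note that $\rho\ge\Delta(1-\Phi^{-2})$. With deterministic real steps, the stream can steer $v_1^\top w$ exactly to zero, where $\Phi$ is infinite. In Algorithm 1 the random signs make the noise in $v_1^\top w\in\mathbb R^4$ isotropic, whatever the stream does. Since $1/|x|$ is strictly superharmonic on $\mathbb R^4\setminus\{0\}$, small isotropic steps decrease its expectation. Small means $\eta\mathcal M\Phi\ll1$, so the step size must start low and grow as $\Phi$ falls.

**Theorem 3.3 (Convergence of Algorithm 1).** Let $K\ge20$ and $\Phi(w_0)\le K$. For a large absolute constant $C_0$, set
$$T=\Big\lceil C_0\Big(\frac{\mathcal M}{\Delta}K+\Big(\frac{\mathcal V}{\Delta^2}+\frac{\lambda_1}{\Delta}\Big)\ln K\Big)\Big\rceil,\qquad\beta=\frac T{2\ln K},$$
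$$b_t=\beta+\operatorname{dist}(t,[T,3T]),\qquad\eta_t=\frac8{\Delta b_t}.$$
Run $n\ge3T$ steps on an adaptive stream. There is an event $\mathcal E$ of probability at least $0.99$ such that:

- (a) $\frac1T\sum_{t=2T}^{3T-1}\mathbb E[\rho(w_t)1_{\mathcal E}]\le\Delta/400$;
- (b) if $n\ge6T$, then $\mathbb E[(\Phi(w_n)-1)1_{\mathcal E}]$ is at most the right side of (2).

If $\Delta^2\le\mathcal V\le\mathcal M^2$, this remains true when each normalized iterate is perturbed by at most $cn^{-4}$.

## 4 Main Results

*Proof of Theorem 1.2.* Call the process of Theorem 3.1 the ideal run. At time $t$ put
$$p_t=\min\big\{1,\ \|R_t\|/\mathcal M+2\|R_t\|^2/\mathcal V\big\}.$$
With probability $1-p_t$ the real stream draws from $Q_t(\cdot\mid\theta,s_{t-1})$. With probability $p_t$ it sends the jump $\Sigma_\theta-\frac{1-p_t}{p_t}R_t$.

Fix $\theta$. Given the whole history, the mean is exactly $\Sigma_\theta$. If $0<p_t<1$, the noise has norm at most $\max\{4\Delta,\|R_t\|/p_t\}\le\mathcal M$. Its variance is at most $16\Delta^2+\|R_t\|^2/p_t\le\mathcal V$. The cases $p_t\in\{0,1\}$ are immediate. So the stream satisfies Definition 1.

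Couple the real and ideal runs until the first jump. With the sum evaluated in the ideal run,
$$\mathbb E(w^\top v_1)^2\le\frac3d+\sum_{t\le n}\mathbb Ep_t\le\frac3d+n\left(\frac{42\Delta\sqrt S}{\mathcal Md}+\frac{2(42\Delta)^2S}{\mathcal Vd^2}\right)\le0.1 .$$
This is an average over $\theta$, so it holds for some fixed $\theta$. ∎

*Proof of Theorem 1.3.* The algorithm has three stages.

*Stage 1.* Choose a uniformly random $k$-dimensional subspace of $\mathbb R^d$. With probability $0.99$, the projection of $v_1$ onto it has squared norm at least $ck/d$. The subspace then contains a unit vector $w_0$ with $\Phi(w_0)\le K:=C\sqrt{d/k}$.

Run Algorithm 1 on each vector of a basis, using the same $q_t$ for all of them and the schedule of Theorem 3.3. Before normalization the update is real-linear. Hence the real span of the $k$ iterates contains the iterate $w_t$ started at $w_0$.

At each $t\in[2T,3T)$, stop with probability $1/(3T-t)$, using a fresh coin. The stopped iterate has the law of an independent, uniformly chosen iterate in this range from the run that does not stop. By part (a) and Markov's inequality, it has $\rho\le\Delta/4$ with probability $0.98$. Its value of $\rho$ is a weighted average over its four real components. So the span $U\subseteq\mathbb R^d$ of the $4k$ stored real components contains a vector with $\rho\le\Delta/4$.

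*Stage 2.* Average the compressions to $U$ of the next $C(\mathcal V/\Delta^2+\mathcal M/\Delta)\log(2k)$ samples, and symmetrize. This takes $O(k^2)$ further numbers. By Fact 2.1, with probability $0.99$ the result is within $\Delta/8$ of the compression of $\Sigma$. Its top eigenvector then has $\rho\le\Delta/2$, and hence $\Phi\le\sqrt2$.

*Stage 3.* Run Algorithm 1 from that vector with $K=20$. By (1), at least $n/2$ samples remain, which is enough for part (b). Output the largest real component of the last iterate, normalized. That component has squared norm at least $1/4$, so the error is at most $4(1-\Phi^{-2})\le8(\Phi-1)$. Markov's inequality gives (2), and the failure probabilities sum to less than $1/4$.

For the bit bound, keep in Stage 1 a real-orthonormal basis of the span in $\mathbb R^{4d}$, rounded after each step to $O(\log(nd))$ bits per entry. Every unit vector of the exact span is within $cn^{-4}$ of a unit vector of the rounded span, and Theorem 3.3 allows this perturbation. Stage 3 is handled in the same way. In Stage 2 the running sums have size at most $n(\mathcal M+\lambda_1)\le n^2\Delta$. So $O(\log(nd))$ bits per entry keep the additional error in $\rho$ below $\Delta/4$, which leaves $\Phi\le2$. ∎

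*Proof of Theorem 1.4.* Put $\epsilon=(S/d^2)^{1/6}$ and $L=\lfloor c_1/\epsilon\rfloor$, for a small constant $c_1$. If $c$ is small enough, then $d$ is large, $L\ge1$ and $n\le Ld$. We may assume $n=Ld$, since the algorithm can ignore samples.

*The ideal run.* Draw $v_1\sim\sigma$ and set $z_0=v_1$. In batch $\ell\le L$, put $\delta=z_{\ell-1}-v_1$ and send $d$ independent vectors from $N(0,\Gamma)$, where
$$\Gamma=I+\frac{1-\epsilon}{100}z_{\ell-1}z_{\ell-1}^\top-\frac{\delta\delta^\top}{100\,\epsilon}\,1\{\|\delta\|\le\epsilon^2\}.$$
Then draw $z_\ell$ by Lemma 3.2, with $\kappa=\epsilon^3=\sqrt S/d$.

The expected total movement of the decoy is $O(L\epsilon^3)=O(c_1\epsilon^2)$. Thus all decoys stay within $\epsilon^2$ of $v_1$, except with probability $O(c_1)$. The output is independent of $z_L$, so
$$\mathbb E(w^\top v_1)^2\le2/d+2\epsilon^4+O(c_1).$$

*The real stream.* Suppose $\|\delta\|\le\epsilon^2$. The inequality $(1-\epsilon)(a+b)^2\le a^2+b^2/\epsilon$ gives $\Gamma\preceq\Sigma$, and directly $\operatorname{Tr}(\Sigma-\Gamma)\le\epsilon$.

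Replace a Gaussian sample by $0$ when its squared norm exceeds $4d$, and let $\Gamma'\preceq\Gamma$ be the resulting second moment. The probability of this clipping and $\operatorname{Tr}(\Gamma-\Gamma')$ are exponentially small in $d$. Both are therefore at most $p:=\epsilon/d$. The matrix
$$\Lambda=\Gamma'+(\Sigma-\Gamma')/p$$
is positive semidefinite, with trace at most $d+1+2d\le4d$. Sampling its eigenvectors in proportion to their eigenvalues, and rescaling, gives a random vector with second moment $\Lambda$ and squared norm $\operatorname{Tr}\Lambda$.

At each step, send this vector with probability $p$ and the clipped Gaussian otherwise. The conditional second moment is $(1-p)\Gamma'+p\Lambda=\Sigma$. After the first jump, clipping, or decoy with $\|\delta\|>\epsilon^2$, switch to independent vectors with second moment $\Sigma$ and squared norm $\operatorname{Tr}\Sigma$.

For every $v_1$ this is a valid adaptive stream. It departs from the ideal run with probability at most $2Ldp+O(c_1)=O(c_1)$. Taking $c_1$ small and fixing $v_1$ by averaging completes the proof. ∎

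## 5 Bounding the Bias, the Drift and the Convergence

### 5.1 The Bias of the One-Sample Simulation

Let $Z$ be a Haar orthogonal $m\times m$ matrix, and let $s$ be a random variable with at most $2^S$ values, jointly distributed with $Z$. For a fixed orthogonal projector $P$, define
$$N_P=\mathbb E[Z(I-P)\mid s,ZP],\qquad D_P=Z(I-P)-N_P .$$
Thus $D_P$ is the part of $Z$ that $s$ and $ZP$ fail to predict, and $\|D_P\|\le2$.

Put $h=\lfloor m/2\rfloor$. By a *random projector* we mean one obtained by choosing $J$ uniformly from $\{0,\dots,h-1\}$ and then a uniform projector of rank $J$.

**Lemma 5.1.** Let $P$ be a random projector and $v$ a uniform unit vector, with $P$, $v$ and $(Z,s)$ independent. Put $u=Zv$. There is $\alpha\in[3/4,1]$, depending only on $m$, such that
$$\mathbb E\big\|\mathbb E[D_P\mid u,v,s]-\alpha uv^\top\big\|^2\le100\,S/m^2 .$$

*Proof.* Let $e=(I-P)v/\|(I-P)v\|$ and $P^+=P+ee^\top$. Given $P$, the vector $e$ is uniform on the unit sphere of $\ker P$. So $P^+$ is a uniform projector of rank $J+1$.

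For fixed $(P,v)$, knowing $(ZP,Zv)$ is the same as knowing $ZP^+$. Therefore
$$\mathbb E[D_P\mid u,v,s,P,ZP]=Zee^\top+(N_{P^+}-N_P).\tag{4}$$

*The first term.* By rotation invariance, $\mathbb E[ee^\top\mid v]=\alpha vv^\top+\gamma I$. Taking the trace gives $\alpha+m\gamma=1$. Evaluating at $v$ gives $\alpha+\gamma=1-\mathbb EJ/m$. Since $\mathbb EJ\le(m-1)/4$, we get $0\le\gamma\le1/(4m)$ and $3/4\le\alpha\le1$. Thus
$$\mathbb E[Zee^\top\mid u,v,s]=\alpha uv^\top+\gamma\,\mathbb E[Z\mid u,v,s],$$
and the last term has norm at most $1/(4m)$.

*The second term.* Let $a_j=\mathbb E\|N_P\|_F^2$ for $P$ uniform of rank $j$. Given $ZP$, the restriction of $Z$ to $\ker P$ is a Haar isometry between two spaces of dimension $m-j$. Lemma 2.4, applied conditionally, gives $a_j\le10S/m$ for $j\le h$.

For fixed $(P,e)$ we have the Frobenius-orthogonal decomposition
$$N_{P^+}-N_P=\big[N_{P^+}-N_P(I-P^+)\big]-N_Pee^\top .$$
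Also $N_P(I-P^+)=\mathbb E[N_{P^+}\mid s,ZP]$, and this matrix has squared Frobenius norm $\|N_P\|_F^2-\|N_Pe\|^2$. Hence
$$\mathbb E\|N_{P^+}-N_P\|_F^2=\mathbb E\|N_{P^+}\|_F^2-\mathbb E\|N_P\|_F^2+2\,\mathbb E\|N_Pe\|^2 .$$
Averaged over $(P,e)$ with $J=j$, the right side equals $a_{j+1}-a_j+2a_j/(m-j)$. The differences telescope when we average over $j$. Since $h\ge m/3$,
$$\mathbb E\|N_{P^+}-N_P\|_F^2\le\frac1h\Big(\frac{10S}m+h\cdot\frac4m\cdot\frac{10S}m\Big)\le\frac{30S}{hm}\le\frac{90S}{m^2}.$$

Now condition (4) on $(u,v,s)$ and apply the Jensen and Minkowski inequalities. The claim follows from $\sqrt{90S}+1/4\le10\sqrt S$. ∎

*Proof of Theorem 3.1.* Consider an auxiliary experiment. Draw $Z$ once, and start the algorithm in its initial state $s_0$. At time $t$, draw a fresh random projector $P_t$ and form $D_{P_t}$ from the joint law of $(Z,s_{t-1})$. Feed the algorithm
$$\tilde A_t=\lambda_2I+\frac\Delta\alpha H(D_{P_t}).$$
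Finally, draw $v$ independently of everything else and set $\theta=(Zv,v)$. This pair has the required distribution.

Let $w'$ and $w''$ be the two blocks of the output. Then $w^\top v_1=\langle Z^\top w'+w'',v\rangle/\sqrt2$, where $\|Z^\top w'+w''\|^2\le2$ and $v$ is independent of $(Z,w)$. So in this experiment $\mathbb E(w^\top v_1)^2\le1/m\le3/d$.

Define $Q_t(\cdot\mid\theta,s)$ as the conditional law of $\tilde A_t$ given $\theta$ and $s_{t-1}=s$. Choose a version that is always supported on matrices $\lambda_2I+\frac\Delta\alpha H(D)$ with $\|D\|\le2$. Property 1 follows from $8/3+1\le4$.

We claim that $(\theta,s_t)$ has the same law in the run driven by the $Q_t$ as in the experiment. This holds at $t=0$. If it holds at $t-1$, then $(\theta,s_{t-1},A_t)$ and $(\theta,s_{t-1},\tilde A_t)$ have the same law, by the definition of $Q_t$. The algorithm applies the same transition to both, which proves the claim.

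The output is generated from $s_n$ alone, so property 3 follows. By the claim and Lemma 5.1,
$$(\mathbb E\|R_t\|^2)^{1/2}\le\tfrac43\Delta\cdot10\sqrt S/m\le42\Delta\sqrt S/d,$$
which is property 2. ∎

### 5.2 The Drift of the Decoy

*Proof of Lemma 3.2.* Let $X$ be the $d\times d$ matrix whose rows are the samples, and let $\mathbb P$ be the law of $(s,z,X)$. Let $\mathbb Q$ be that law when $g$ is replaced by $0$. For fixed $(z,g)$, each row contributes relative entropy at most $\frac12(-\kappa-\ln(1-\kappa))\le\kappa^2$. By convexity, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le d\kappa^2$.

Under $\mathbb Q$, the law of $X$ is invariant under right rotations. The conditional law of $z$ given $(s,X)$ is
$$\pi_X(dy)\propto\exp\Big(\frac{\vartheta\|Xy\|^2}{2(1+\vartheta)}\Big)\sigma(dy).$$
Fact 2.2 applies to $\pi_X$ when $\|X\|\le5\sqrt d$. Under $\mathbb P$ this fails with probability at most $e^{-2d}$, by the standard tail bound for the norm of a Gaussian matrix. On that event we use arbitrary couplings below.

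By the chain rule, $\mathbb E\,\mathrm{KL}(\mathbb P_{z\mid s,X}\|\pi_X)\le d\kappa^2$. Using fresh randomness, we can therefore draw $\tilde z$ with conditional law $\pi_X$ given $(s,X)$ and with
$$\mathbb E\|\tilde z-z\|^2\le4\kappa^2+4e^{-2d}.$$
The state $s'$ is produced from $(s,X)$ and the algorithm's coins. So $\tilde z$ also has law $\pi_X$ given $(X,s')$.

Draw an independent Haar $O\in SO(d)$ and set $\bar X=XO$. Under $\mathbb Q$, the matrices $O$ and $\bar X$ are independent. So under $\mathbb P$, the law of $O$ given $\bar X$ has expected relative entropy at most $d\kappa^2$ from Haar measure. Conditioning also on $s'$ adds the mutual information $I(O;s'\mid\bar X)\le S$.

Given $(\bar X,s')$, the vector $y=O^\top\tilde z$ has law $\pi_{\bar X}$ and is independent of $O$. When $\|\bar X\|\le5\sqrt d$, Fact 2.2 and (3) give
$$\mathrm{KL}(\mathbb P_{\tilde z\mid\bar X,s'}\|\sigma)\le\tfrac4d\,\mathrm{KL}(\mathbb P_{O\mid\bar X,s'}\|\mathrm{Haar}).$$
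Apply Fact 2.2 once more, with $B=0$. We obtain $z'$, uniform given $(\bar X,s')$, with
$$\mathbb E\|z'-\tilde z\|^2\le\frac{16}{d^2}(d\kappa^2+S)+4e^{-2d}.$$
The triangle inequality finishes the proof. ∎

### 5.3 The Convergence of Algorithm 1

**Lemma 5.2.** Let $w\in\mathbb H^d$ be a unit vector. Let $A$ satisfy the three conditions of Definition 1, and let $q=1\pm\mathbf i\pm\mathbf j\pm\mathbf k$ have uniform signs independent of $A$. If $\eta\lambda_1\le1/100$ and $\eta\mathcal M\Phi(w)\le1/50$, then
$$\mathbb E\,\Phi(w+\eta Awq)\le\Phi(w)\big(1-\tfrac34\eta\rho(w)+22\eta^2\mathcal V\big).$$

*Proof.* Write $\mu=\eta\lambda_1$, $y=(A-\lambda_1I)w$ and $q=1+\iota$, so that $\iota^2=-3$. Then $w+\eta Awq=(w+y\zeta)(1+\mu q)$, where
$$\zeta=\eta q(1+\mu q)^{-1}=\eta\,\frac{1+4\mu+\iota}{1+2\mu+4\mu^2}=:a+b\iota .$$
We have $\mathbb E\zeta=a\ge\eta$, $|\zeta|\le2\eta$ and $b^2\le a^2\le0.265\,|\zeta|^2$.

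Right multiplication by a nonzero quaternion preserves $\Phi$. So the ratio of the new potential to the old one is $(1+F)(1+G)$, where
$$1+F=\|w+y\zeta\|,\qquad1+G=|1+\omega|^{-1},\qquad\omega=(v_1^\top w)^{-1}(v_1^\top y)\,\zeta .$$
We use the inequality
$$(1+F)(1+G)\le1+(F+5F^2)+(G+G^2/20).$$

For the first bracket, $F\le\langle w,y\zeta\rangle+\frac12\|y\zeta\|^2$ and $|F|\le\|y\zeta\|$. Moreover $\mathbb E\langle w,y\zeta\rangle=-a\rho$ and $\mathbb E\|y\|^2\le\mathcal V+\lambda_1\rho$. Hence
$$\mathbb E[F+5F^2]\le-\eta\rho+22\eta^2(\mathcal V+\lambda_1\rho)\le-\tfrac34\eta\rho+22\eta^2\mathcal V .$$

For the second bracket, $v_1^\top y=v_1^\top(A-\Sigma)w$. So $\mathbb E\omega=0$ and $|\omega|\le2\eta\mathcal M\Phi\le1/25$. For a fixed quaternion $p$ with coordinates $p_0,\dots,p_3$, averaging over the signs gives
$$\mathbb E(\operatorname{Re}p\zeta)^2=a^2p_0^2+b^2(p_1^2+p_2^2+p_3^2)\le0.265\,|p\zeta|^2 .$$
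Expand $|1+\omega|^{-1}$ in Legendre polynomials, which are bounded by $1$ on $[-1,1]$:
$$G\le-\operatorname{Re}\omega+\tfrac12\big(3(\operatorname{Re}\omega)^2-|\omega|^2\big)+\frac{|\omega|^3}{1-|\omega|}.$$
Thus $\mathbb EG\le(-0.1025+\frac1{24})\mathbb E|\omega|^2\le-0.06\,\mathbb E|\omega|^2$. Since $|G|\le\frac{25}{24}|\omega|$, we also have $G^2/20\le0.055\,|\omega|^2$. The second bracket therefore has nonpositive mean. ∎

*Proof of Theorem 3.3.* We have $\beta\ge\frac{C_0}2(\mathcal M/\Delta+\mathcal V/\Delta^2+\lambda_1/\Delta)$. Put $\nu=1600\,\mathcal V/\Delta^2$. For large $C_0$ and every $t$,
$$\eta_t\lambda_1\le\tfrac1{100},\qquad\eta_t\mathcal M\le\tfrac1{100},\qquad25\eta_t\mathcal V\le\tfrac\Delta4,\qquad\nu/\beta\le10^{-3}.$$
Let $\psi_t=\Phi(w_t)-1$. Call step $t$ *safe* if $\psi_{t-1}/b_t\le\Delta/(800\mathcal M)$. This is decided before $A_t$ is drawn. Let $\mathcal E$ be the event that all $n$ steps are safe.

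Lemma 5.2 applies at a safe step. We use it with $25$ in place of $22$, which covers the perturbations in the statement. Indeed, if $\Delta^2\le\mathcal V\le\mathcal M^2$, then $b_t\le2n$ gives $\Phi=O(n)$ before and after a safe step. A perturbation of size $cn^{-4}$ then changes $\Phi$ by $O(cn^{-2})\le3\eta_t^2\mathcal V$.

Using $\Phi\rho\ge\Delta(\Phi-1)$ and $\Phi\rho\ge\rho$, at a safe step we obtain
$$\mathbb E[\psi_t\mid\text{history}]\le\Big(1-\frac2{b_t}\Big)\psi_{t-1}-\frac{2\rho(w_{t-1})}{\Delta b_t}+\frac\nu{b_t^2}.\tag{5}$$

*Safety.* Since $b_{t+1}\ge b_t-1$, (5) shows that $\psi_t/b_{t+1}+2\nu\sum_{i>t}b_i^{-3}$ is a nonnegative supermartingale when stopped before the first unsafe step. We have $b_1\ge T$ and
$$2\nu\sum_ib_i^{-3}\le\frac{8\nu T}{\beta^3}=\frac{32\nu}{\beta}\cdot\frac{\ln^2K}T\le\frac KT.$$
By the maximal inequality,
$$\Pr[\mathcal E^c]\le\frac{800\mathcal M}\Delta\cdot\frac{2K}T\le\frac{1600}{C_0}\le0.01.$$

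*Decay.* Let $f_t$ be the expectation of $\psi_t$ on the event that the first $t$ steps are safe. By (5), $f_t\le(1-2/b_t)f_{t-1}+\nu/b_t^2$. Since $b_{t-1}\ge b_t-1$, induction gives
$$f_t\le K\prod_{i\le t}\Big(1-\frac2{b_i}\Big)+\frac\nu{b_t}.$$
The factors with $T<i\le2T$ have product at most $e^{-2T/\beta}=K^{-4}$. So $f_{2T}\le K^{-3}+\nu/\beta$. Summing (5) over $2T<t\le3T$ bounds the average in (a) by
$$\frac\Delta2\Big(\frac\beta Tf_{2T}+\frac\nu\beta\Big)\le\Delta\Big(K^{-3}+\frac\nu\beta\Big)\le\frac\Delta{400}.$$

For (b), the inequality $1-2/b\le(1-1/b)^2$ shows that the factors with $i>3T$ have product at most $(\beta/b_n)^2$. Also $b_n\ge n/2$. Hence
$$f_n\le\frac{4\beta^2}{K^3n^2}+\frac{2\nu}n.$$
Finally, $\beta\le CK(\mathcal M/\Delta+\mathcal V/\Delta^2+\lambda_1/\Delta)$ and $\mathcal V/(\Delta^2n)\le1$, which gives (b). ∎

## 6 Conclusion and Future Work

The batch guarantee for PCA needs only unbiased samples, but its small-space counterpart also depends on their independence. For adaptive streams, $S$ bits of memory multiply the range term of the sample complexity by $\tilde\Theta(d/\sqrt S)$ and leave the asymptotic error unchanged. Three questions remain open.

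- **Rank-one samples.** In nearly linear space, the sample complexity for the spiked covariance lies between $d^{7/6}$ and $d^{3/2}$, up to logarithms. What is the exponent?
- **Partial visibility.** Our hard streams read the whole state. How does the cost change if the stream sees only a published estimate, or sees the state after a delay?
- **Other problems.** Lemma 5.1 uses little beyond symmetry and a sub-Gaussian bound. The one-sample simulation may give memory lower bounds for other estimation problems with martingale noise.
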